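# Almost independent particle deposition on a graph: limits to the concentration of the maximal height

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fleurke, Formentin and Külske proved Gaussian concentration for the maximal height in particle deposition on a finite graph, with a constant depending on the model. We show that the dependence on the size of the graph cannot be removed, even in equilibrium and for droppings which are almost independent and uniform. For every $\varepsilon\in(0,1/2]$ and all large $n$ we construct a connected graph on $n$ vertices, and a driving Markov chain with all transition probabilities at least $(1-\varepsilon)/n$, for which the variance after $t\ge n^3$ droppings is at least $n^{\alpha}t$. Here $\alpha=\alpha(\varepsilon)>0$. For independent droppings the method gives examples in which the variance exceeds the mean by a factor $n^\alpha$.

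In the other direction, for any irreducible driving chain and any deterministic initial state, the concentration constant is at least of the order of the inverse maximal hitting time. For the chains above this gives order $1/n$, which is optimal if all initial profiles are allowed.

*Key-Words:* Particle deposition, Gaussian bounds, Variance lower bounds, Brownian last passage percolation, Regeneration.

## 1 Introduction

Ballistic deposition on finite substrates was studied by Atar, Athreya and Kang [2]. Fleurke, Formentin and Külske [6] treated an arbitrary connected graph with droppings driven by a Markov chain, and proved that the maximal height after $t$ droppings has Gaussian tails on the scale $\sqrt t$. Their constant comes from a prescribed sequence of droppings which resets the profile. For uniform droppings on $n$ vertices it has the form $e^{-O(n\log n)}$. Braun [3] proved a central limit theorem for uniform droppings, and showed that the limiting variance vanishes only on complete graphs. For the nearest neighbour model on $\mathbb Z^d$, Penrose [10] obtained a logarithmic lower bound on the variance when $d=1$, and Sudijono [11] recently proved the upper bound $C_dt$. Chatterjee [5] obtained $O(t/\log t)$ for a synchronous variant.

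In this paper we ask whether the constant of [6] has to depend on the graph at all. Each particle raises the maximal height by zero or one. Moreover, by Marton's inequality [9], functions with bounded differences of a uniformly contracting chain concentrate with a constant that does not see the state space. This suggests a universal constant for droppings close to independent ones, at least for a flat or stationary initial profile. We prove that there is no such constant: the variance per particle can be a power of $n$. We also prove a concentration bound which is polynomial in $n$ for these chains. We know of no earlier example of this kind with unbounded variance per particle.

The mechanism is the following. On long time scales the height of a subgraph behaves like a Brownian motion with drift. A small dependence between successive droppings lets us connect several subgraphs so that height is passed on in one direction only. The total height then behaves like a Brownian last passage time, the functional introduced by Glynn and Whitt [8]. A rarely hit vertex adjacent to all others restarts this process at random times, which converts the last passage gain into variance. If the subgraphs have suitable unequal variances, the new variance is much larger than the sum of the old ones, and the construction can be iterated.

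Some of the tools have precedents. Regeneration at a dominating vertex and cloning of vertices are used in [3]. Lemma 3.1 is in the spirit of the multi-scale result of Ganguly, Ginsburg and Nam [7] that a finite second moment does not ensure linear growth of last passage times. The use of monotonicity to control a martingale in Section 4 follows an idea of Aldous [1], which is also used in [11].

## 2 The models and the main results

### 2.1 Almost uniform particle droppings

Let $G=(V,E)$ be a graph with $n\ge2$ vertices. Dropping a particle at $v$ maps $h\in\mathbb Z^V$ to the configuration $T_vh$ which agrees with $h$ away from $v$ and satisfies
$$(T_vh)_v=1+\max\{h_w:\operatorname{dist}(v,w)\le1\}.$$
Let $v(t)$ be a Markov chain on $V$ with transition matrix $A$. Put $h(t)=T_{v(t)}h(t-1)$ and $m_V(t)=\max_vh_v(t)$. The droppings are *independent* if all rows of $A$ coincide. We call them *$\varepsilon$-uniform* if
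$$A(v,w)\ge\frac{1-\varepsilon}{n}\qquad\text{for all }v,w\in V.$$
Such a chain is irreducible and lazy, so it satisfies the hypotheses of [6].

### 2.2 Main results

The estimate of [6, Theorem 1] is
$$\mathbb P\big(|m_V(t)-\mathbb Em_V(t)|>y\big)\le2\exp\Big(-\frac{cy^2}{2t}\Big),\qquad t\ge1,\ y>0.\tag{2.1}$$
By integration it implies $\operatorname{Var}m_V(t)\le4t/c$. Our main result is the following.

**Theorem 1.** *For every $\varepsilon\in(0,1/2]$ there are $\alpha>0$ and $n_0$ such that the following holds for $n\ge n_0$.*

1. *There are a connected graph on $n$ vertices and $\varepsilon$-uniform Markov chain droppings with*
$$\operatorname{Var}m_V(t)\ge n^\alpha\,t\qquad\text{for all }t\ge n^3.$$
2. *There are a connected graph on $n$ vertices and $\varepsilon$-uniform independent droppings with*
$$\operatorname{Var}m_V(t)\ge n^\alpha\,\mathbb Em_V(t)\qquad\text{for all }t\ge n^3.$$

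*Both bounds hold for every initial law with $m_V(0)=0$. This includes the flat configuration and the equilibrium of the profile seen from its maximum.*

In the first example (2.1) forces $c\le4n^{-\alpha}$, and at time $t=n^3$ the standard deviation is at least $t^{1/2+\alpha/6}$.

For the opposite direction let $\theta=\max_{v,w}\mathbb E_v\min\{s\ge0:v(s)=w\}$ be the maximal hitting time of the driving chain.

**Theorem 2.** *There are absolute constants $c_0,c_1>0$ with the following properties.*

1. *For every graph, every irreducible driving chain (not necessarily lazy) and every deterministic initial state, (2.1) holds with $c=c_0/\theta$.*
2. *For all large $n$ there are a connected graph on $n$ vertices and a deterministic initial state such that, under independent uniform droppings, (2.1) fails for $c>c_1/n=c_1/\theta$.*

An $\varepsilon$-uniform chain with $\varepsilon\le1/2$ has $\theta\le2n$. Consider, for large $n$, the best constant $c$ valid for all such models on $n$ vertices. It is of order exactly $1/n$ if all deterministic initial states are allowed. For the flat start it lies between $c_0/(2n)$ and $4n^{-\alpha}$. Our $\alpha$ is small, and we do not determine the optimal exponent for the flat start. We also do not know whether Theorem 1.1 holds for independent droppings.

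## 3 Large fluctuations - the proof

Fix $\varepsilon$ and put $\eta=\varepsilon/2$.

### 3.1 Brownian last passage with unequal variances

Let $W_1,W_2,\dots$ be independent standard Brownian motions. For $k\in(0,\infty)^K$ write $|k|=\sum_ik_i$ and
$$\Lambda_k(x)=\max_{0=t_0\le\dots\le t_K=x}\ \sum_{i=1}^K\sqrt{k_i}\,\big(W_i(t_i)-W_i(t_{i-1})\big).\tag{3.1}$$
Put
$$\Gamma(k)=\mathbb E\Lambda_k(1),\qquad\Gamma_0(k)=\mathbb E\max_i\sqrt{k_i}\,W_i(1).$$
Then $\Gamma(k)\ge\Gamma_0(k)>0$ for $K\ge2$, and $\mathbb E\Lambda_{ak}(x)=\sqrt{ax}\,\Gamma(k)$.

The expected maximum of the sums in (3.1), over any fixed family of partitions, is nondecreasing in each $k_i$. Indeed, increasing $k_i$ amounts to adding an independent Brownian motion, and Jensen's inequality applies. We write $\mathbf 1_K=(1,\dots,1)$.

**Lemma 3.1.**

1. *For even $K$ we have $\Gamma(\mathbf 1_K)^2\ge K/8$.*
2. *The ratio $\Gamma(k)^2/|k|$ is unbounded over finite vectors $k$ of positive even integers.*

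**Proof.** For the first part, divide $[0,1]$ into $K/2$ equal intervals, and on the $j$-th interval use the larger increment of $W_{2j-1}$ and $W_{2j}$. This gives $\Gamma(\mathbf 1_K)\ge\sqrt{K/(2\pi)}$.

For the second part it suffices to treat real vectors, since we may replace $k_i$ by $2\lceil ak_i\rceil$ with $a$ large. Suppose that $\kappa=\sup_k\Gamma(k)/\sqrt{|k|}$ is finite. Fix an integer $d\ge1$. By scaling we can choose $k$ with $|k|=d^2$ and $\Gamma(k)=\kappa'd$, where $\kappa'$ is arbitrarily close to $\kappa$.

Consider the concatenated vector $(k,1,k)$ on the time interval $[0,2d^2+1]$. Choose $J\in\{0,\dots,d\}$ to maximize the increment of the middle Brownian motion on $[d^2+J,d^2+J+1]$. This increment has mean $e_d$, the expected maximum of $d+1$ independent standard Gaussians. Use the two copies of $k$ optimally before and after this interval. Their Brownian motions are independent of $J$, so
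$$\kappa(2d^2+1)\ge e_d+\kappa'd\,\mathbb E\big[\sqrt{d^2+J}+\sqrt{d^2-J}\,\big]\ge e_d+\kappa'(2d^2-1).$$
We used $\sqrt{1+z}+\sqrt{1-z}\ge2-z^2$ for $|z|\le1$. Letting $\kappa'\to\kappa$ gives $2\kappa\ge e_d$ for every $d$, which is impossible. $\square$

### 3.2 Systems with a hub - Brownian approximation

We first work in continuous time. A *system* consists of:

- a finite graph with a distinguished vertex $o$, the *hub*, adjacent to all other vertices;
- a rate $\lambda_v>0$ for each vertex;
- a collection of disjoint ordered pairs $(a,b)$ of vertices other than $o$, called *links*.

The vertices carry independent Poisson clocks with these rates. A ring at $v$ drops a particle at $v$. If $(a,b)$ is a link, a ring at $a$ also drops, independently with probability $\eta$, a second particle at $b$ immediately after the first.

A *ladder* is a sequence of particles, in order of dropping, in which consecutive particles sit at equal or adjacent vertices. Let $H(s,t]$ be the length of the longest ladder among the particles dropped in $(s,t]$. By induction, this is the maximal height these particles build from the flat configuration. We have
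$$H(s,t]\le H(s,s']+H(s',t],\qquad\text{with equality if the hub rings at }s'.\tag{3.2}$$
The rings of the hub thus cut time into i.i.d. *cycles*. Let $\ell$ be the first such ring, and define
$$r=\lambda_o,\qquad\rho=\sum_v\lambda_v,\qquad\mu=\min_v\lambda_v,\qquad\gamma=r\,\mathbb EH(0,\ell],$$
$$\xi=H(0,\ell]-\gamma\ell,\qquad\sigma^2=r\,\mathbb E\xi^2,\qquad D=\sup_{0\le s\le t\le\ell}\big|H(s,t]-\gamma(t-s)\big|.$$
So $\gamma$ is the speed and $\sigma^2$ the variance per unit time. Note that $\mathbb E\xi=0$ and $D\ge\max(1,|\xi|)$. Multiplying all rates by a constant multiplies $r,\rho,\mu,\gamma,\sigma^2$ by that constant and preserves the laws of $\xi$ and $D$.

Our aim is to make $\sigma^2/\rho$ large. For $B\ge1$, call a system *$B$-regular* if
$$\gamma=1,\qquad r\sigma^2\le1,\qquad\|D\|_4\le B\|\xi\|_2.$$
For such a system put
$$Y(s,t)=H(s,t]-(t-s),\qquad Y(t)=Y(0,t),\qquad O(T)=\sup_{0\le s\le t\le T}|Y(s,t)|.$$
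Let $\xi^{(j)},D^{(j)}$ be the copies of $\xi,D$ in the $j$-th cycle. Let $\nu(T)$ be one plus the number of hub rings in $(0,T]$, and put $D^*(T)=\max_{j\le\nu(T)}D^{(j)}$.

**Lemma 3.2.** *For $B$-regular systems the following holds.*

1. *For $s\le t\le T$ we have $|Y(s,t)-Y(t)+Y(s)|\le3D^*(T)$.*
2. *If $rT\ge B^4$, then $\|D^*(T)\|_4\le2B(rT)^{-1/4}\sigma\sqrt T$ and $\|O(T)\|_4\le C_0\sigma\sqrt T$, with $C_0$ an absolute constant.*
3. *Fix $B$ and $x$. Along any sequence of systems and times $L$ with $rL\to\infty$, the process $Y(sL,tL)/(\sigma\sqrt L)$, $0\le s\le t\le x$, converges in law to $W_1(t)-W_1(s)$.*

**Proof.** Let $\tau\le s$ be the last hub ring up to $s$, or $0$ if there is none. Let $t'$ be the smaller of $t$ and the first hub ring after $s$. By (3.2),
$$Y(s,t)-Y(t)+Y(s)=Y(\tau,s)+Y(s,t')-Y(\tau,t').$$
All three intervals on the right lie in one cycle, which proves the first part.

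The index $\nu(T)$ is a stopping time for the cycles. Wald's identity gives
$$\mathbb ED^*(T)^4\le(1+rT)B^4\sigma^4/r^2,$$
and the bound on $D^*$ follows. With $S_j=\xi^{(1)}+\dots+\xi^{(j)}$ we also have
$$|Y(t)-S_{\nu(t)-1}|\le D^*(T),\qquad t\le T.\tag{3.3}$$
Burkholder's inequality [4] bounds the fourth moment of the maximum of a martingale with differences $d_j$ by an absolute constant times
$$\mathbb E\Big(\sum_j\mathbb E[d_j^2\mid\mathcal F_{j-1}]\Big)^2+\sum_j\mathbb Ed_j^4 .$$
For $S_{j\wedge\nu(T)}$ this expression is at most
$$\frac{\sigma^4}{r^2}\big(\mathbb E\nu(T)^2+B^4\,\mathbb E\nu(T)\big)\le7\sigma^4T^2.$$
Together with (3.3) and the first part, this proves the bound on $O(T)$.

Finally, the variables $\xi^{(j)}/\|\xi\|_2$ have fourth moments at most $B^4$, so Donsker's theorem for triangular arrays applies. Moreover $\nu(tL)/(rL)\to t$ uniformly on $[0,x]$ and $D^*(xL)/(\sigma\sqrt L)\to0$, both in probability. The third part now follows from (3.3) and the first part. $\square$

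### 3.3 Construction of the merged system

The next statement is the main step. It is essential for the iteration that $B'$ does not depend on $B$.

**Proposition 3.3.** *Let $K\ge2$, $k\in[1,\infty)^K$ and $R\ge1$. There are constants $B',R'$ depending only on $k,R,\varepsilon$, and for each $B$ a constant $\delta=\delta(k,R,\varepsilon,B)>0$, with the following property. If $q>0$ and $X_1,\dots,X_K$ are $B$-regular systems with*
$$k_iq\le\sigma_i^2\le Rq,$$
*then there is a $B'$-regular system with*
$$\frac{\Gamma(k)^2}{32}\,q\le\sigma^2\le R'q,\qquad\rho\le2\sum_i\rho_i,\qquad\mu\ge\delta\min_i\mu_i.\tag{3.4}$$
*If no $X_i$ has links, there is also a $B'$-regular system without links which satisfies (3.4) with $\Gamma_0(k)$ in place of $\Gamma(k)$.*

**Proof.** We prove both assertions together. Write $\Gamma$ for $\Gamma(k)$ in the first case and for $\Gamma_0(k)$ in the second. The constants $g,u_0,C_1,C_2,C_3$ below depend only on $k,R,\varepsilon$.

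*Step 1: the system.* Let $\Pi_1,\dots,\Pi_{K-1}$ be Poisson processes of rate $\eta g$, independent of each other and of the $W_i$. Let $\Lambda_k^g(x)$ be the maximum of $\sqrt{k_1}W_1(x)$ and of those sums in (3.1) for which $t_1<\dots<t_{K-1}$ and $t_i\in\Pi_i$. Under the monotone coupling, $\Lambda^g_k(x)\uparrow\Lambda_k(x)$ as $g\to\infty$. Since $\int_0^\infty e^{-x}\sqrt x\,dx=\sqrt\pi/2>3/4$, we can fix $g\ge1$ with
$$\int_0^\infty e^{-x}\,\mathbb E\Lambda_k^g(x)\,dx>\tfrac34\Gamma(k).\tag{3.5}$$

For a large parameter $Q$, take as units of time and height
$$L=\frac{Q}{\min_i\mu_i},\qquad\omega=\sqrt{qL}.$$
Form the disjoint union of the graphs $G_i$ of the $X_i$, keeping their rates and links. For $i<K$ add a link $(a_i,b_i)$ consisting of two new adjacent vertices of rate $g/L$. Join $a_i$ to all of $G_i$ and $b_i$ to all of $G_{i+1}$. For $i<K-1$ also join $b_i$ to $a_{i+1}$. We call the rings at these new vertices *connecting rings*. For the second assertion the vertices $a_i,b_i$ are omitted.

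Let $H^\circ$ be the height function of the graph obtained so far. The system is completed by a new hub of rate $u/L$, where $u\in(0,1]$ will be chosen in Step 5.

Regularity gives $q\min_i\mu_i\le r_1\sigma_1^2\le1$, and also $\sigma_1^2/r_1\ge B^{-2}$ because $D\ge1$. Therefore
$$r_iL\ge Q,\qquad L/\omega\ge\sqrt Q,\qquad\omega^2\ge Q/(RB^2).\tag{3.6}$$
From now on "for large $Q$" means for $Q\ge Q_0(k,R,\varepsilon,B)$, uniformly in $q$ and the $X_i$. To prove such a statement it suffices to consider an arbitrary sequence of inputs with $Q\to\infty$ along which each $\sigma_i^2/q$ converges, say to $k_i'\ge k_i$. Limits below are taken along such a sequence.

*Step 2: a crude bound.* Fix $x>0$. The number $N$ of connecting rings in $(0,xL]$ is Poisson with mean at most $2Kgx$, and is independent of the $X_i$. Put $O=\max_iO_i(xL)$ and $D^*=\max_iD^*_i(xL)$. Lemma 3.2 at time $(1+x)L$ gives, for large $Q$,
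$$\|O\|_4\le KC_0\sqrt{R(1+x)}\;\omega,\qquad\text{and}\qquad\|D^*\|_4/\omega\to0.\tag{3.7}$$
Between connecting rings a ladder stays in a single $G_i$, and each connecting ring drops at most two particles. Also $H^\circ\ge H_1$. Hence
$$-O\le H^\circ(s,t]-(t-s)\le(N+1)O+2N,\qquad s\le t\le xL.\tag{3.8}$$
For large $Q$, the variable $U(x)=\big(1+2N+(N+1)O\big)/\omega$ satisfies
$$\|U(x)\|_4\le C_1(1+x)^{3/2}.\tag{3.9}$$
Define
$$F(x)=\frac{1+\mathbb EH^\circ(0,xL]-xL}{\omega},\qquad\psi(u)=u^2\int_0^\infty e^{-ux}F(x)\,dx.$$
We have $|F(x)|\le C_1(1+x)^{3/2}$. This justifies Fatou's lemma and differentiation under the integral in what follows.

*Step 3: the lower bound on $\psi(1)$.* The times at which a ring at $a_i$ drops two particles form, after division by $L$, a Poisson process $\Pi_i$ of rate $\eta g$. Suppose $0=t_0<t_1<\dots<t_K=x$ with $t_i\in\Pi_i$ for $0<i<K$. Ladders in successive graphs $G_i$ can be joined through these pairs of particles, so
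$$H^\circ(0,xL]-xL\ge\sum_iY_i(t_{i-1}L,t_iL).$$
The edges $b_ia_{i+1}$ cover the case in which one of the ladders is empty.

The left side is also at least $Y_1(xL)$, and $Y_1(xL)/\omega$ has bounded fourth moments. Given the $\Pi_i$, there are finitely many admissible partitions. Lemma 3.2.3, Fatou's lemma and monotonicity in the variances thus give
$$\liminf F(x)\ge\mathbb E\Lambda^g_{k'}(x)\ge\mathbb E\Lambda^g_k(x).$$
Without the vertices $a_i,b_i$ we have $H^\circ=\max_iH_i$, and in the same way $\liminf F(x)\ge\Gamma_0(k)\sqrt x$. Using (3.5) in the first case, we obtain in both cases
$$\psi(1)\ge\tfrac34\Gamma\qquad\text{for large }Q.\tag{3.10}$$

*Step 4: the upper bound on $\psi$ at a small rate.* We show that going backwards through a link is too expensive. Let $\Delta L$ be the smallest gap between connecting rings in $(0,xL]$, with $\Delta=\infty$ if $N\le1$. The variable $\Delta$ is almost surely positive, and its law depends only on $K,g,x$. Consider a ladder attaining $H^\circ(0,xL]$.

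Suppose first that two consecutive particles of the ladder come from different connecting rings. Then it collects nothing during an interval of length at least $\Delta L$. Bounding the other intervals between connecting rings as in (3.8), we find that its length is at most
$$xL+\omega U(x)-1-\Delta L.$$

Otherwise, every maximal string of particles of the ladder at the new vertices comes from a single ring. Such a string is $a_i$, or $b_i$, or $a_ib_i$ in this order. Hence the ladder visits $G_1,\dots,G_K$ in nondecreasing order of the index. Choose $0=s_0\le\dots\le s_K=xL$ such that its particles in $G_i$ are dropped in $(s_{i-1},s_i]$. Cut these intervals further at the connecting rings, which gives at most $N+K$ pieces.

In a piece $(s,t]\subset(s_{i-1},s_i]$ the ladder has at most
$$H_i(s,t]\le t-s+Y_i(t)-Y_i(s)+3D^*$$
particles in $G_i$. These bounds telescope for each $i$. The length of the ladder is therefore at most
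$$xL+2KO+3(N+K)D^*+2N.$$

Combining the two cases with (3.6), we get
$$F(x)\le\mathbb E\big(U(x)-\Delta\sqrt Q\big)_++\omega^{-1}\,\mathbb E\big[2KO+3(N+K)D^*+2N+1\big].$$
The first term is at most $\|U(x)\|_2\,\mathbb P(U(x)>\Delta\sqrt Q)^{1/2}$, which tends to zero by (3.9). By (3.6) and (3.7), it follows that $\limsup F(x)\le C_2\sqrt{1+x}$ with $C_2=2K^2C_0\sqrt R$. Jensen's inequality now gives $\limsup\psi(u)\le C_2\sqrt{u^2+u}$. We can thus fix $u_0\in(0,1)$ such that
$$\psi(u_0)\le\tfrac14\Gamma\qquad\text{for large }Q.\tag{3.11}$$

*Step 5: choice of the hub rate.* By (3.10) and (3.11), the integral of $\psi'$ over $[u_0,1]$ is at least $\Gamma/2$. Since $\int_0^1u^{-1/2}du=2$, there is $u\in[u_0,1]$ with
$$\sqrt u\,\psi'(u)\ge\Gamma/4.$$
We use this $u$. The first cycle of the new system has length $\chi L$, where $\chi$ is exponential of rate $u$ and independent of $H^\circ$. Its height is $1+H^\circ(0,\chi L]$. Consequently
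$$\gamma=1+\frac\omega L\psi(u),\qquad\mathbb E[\xi\mid\chi]=\omega\big(F(\chi)-\psi(u)\chi\big).\tag{3.12}$$
Both $F(\chi)-\psi(u)\chi$ and $(2-u\chi)\chi$ have mean zero. Hence
$$\psi'(u)=\mathbb E\big[(2-u\chi)F(\chi)\big]=\mathbb E\big[(1-u\chi)\big(F(\chi)-\psi(u)\chi\big)\big].$$
As $\mathbb E(1-u\chi)^2=1$, the Cauchy–Schwarz inequality gives $\mathbb E\xi^2\ge\omega^2\psi'(u)^2$. Therefore
$$\sigma^2=\frac uL\,\mathbb E\xi^2\ge\frac{\Gamma^2q}{16},\qquad\|\xi\|_2\ge\frac{\Gamma\omega}4.$$

*Step 6: regularity.* By (3.8) and (3.12), the new system satisfies $D\le\omega\big(U(\chi)+|\psi(u)|\chi\big)$. Since $u\ge u_0$, (3.9) gives $\|D\|_4\le C_3\omega$. It follows that
$$\|D\|_4\le\frac{4C_3}{\Gamma}\|\xi\|_2,\qquad\sigma^2\le C_3^2q,\qquad r\sigma^2\le C_3^2/Q.$$
By construction,
$$\rho\le\Big(1+\frac{2Kg+1}Q\Big)\sum_i\rho_i,\qquad\mu\ge\frac{u_0}Q\min_i\mu_i.$$
Finally $\gamma\to1$ uniformly, by (3.6) and (3.12). Fix $Q$ large and divide all rates by $\gamma$. This proves the proposition with $B'=4C_3/\Gamma$, $R'=2C_3^2$ and $\delta=u_0/(2Q)$, taking the worse constants of the two cases. $\square$

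### 3.4 Iteration

**Corollary 3.4.** *There is $M=M(\varepsilon)\ge2$ such that for every $j\ge0$ there are*

1. *a system with $\sigma^2\ge2^j\rho$,*
2. *a system without links with $\sigma^2\ge2^j$,*

*each satisfying $\gamma=1$, $\rho\le M^j$ and $\mu\ge M^{-j}$.*

**Proof.** A single vertex of rate one has $\gamma=\sigma^2=\rho=\mu=r=1$ and is $B_0$-regular for an absolute $B_0$. Both constructions start from it.

By Lemma 3.1, fix a vector $k$ of positive even integers with $\Gamma(k)^2\ge2^{16}|k|$. Let $X$ be $B$-regular, with parameters $\sigma^2,\rho,\mu$. For each $i$ apply Proposition 3.3 to $k_i$ copies of $X$, with the vector $\mathbf 1_{k_i}$, $q=\sigma^2$ and $R=1$. By Lemma 3.1.1 we obtain $B_1$-regular systems $X_i$ with
$$2^{-8}k_i\sigma^2\le\sigma_i^2\le R_1\sigma^2,\qquad\rho_i\le2k_i\rho.$$
Now apply the proposition to these $X_i$, with the vector $k$, $q=2^{-8}\sigma^2$ and $R=2^8R_1$. The result is a $B_2$-regular system $X'$ with
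$$\sigma'^2\ge2^{-13}\Gamma(k)^2\sigma^2\ge8|k|\sigma^2,\qquad\rho'\le4|k|\rho,\qquad\mu'\ge\delta'\mu.$$
Here $B_1,R_1,B_2$ depend only on $\varepsilon$, while $\delta'$ depends on $\varepsilon$ and $B$. Take $B=\max(B_0,B_2)$. Then the map $X\mapsto X'$ preserves $B$-regularity and can be repeated with the same constants. Each repetition at least doubles $\sigma^2/\rho$. This proves the first part.

For the second part fix $K$ with $\Gamma_0(\mathbf 1_K)^2\ge64$. Apply the last assertion of Proposition 3.3 to $K$ copies of $X$, with $q=\sigma^2$ and $R=1$. This at least doubles $\sigma^2$, and it can be repeated in the same way. $\square$

### 3.5 Return to discrete time

**Proof of Theorem 1.** Let $j$ be the largest integer with $M^{2j}\le\eta n$, and take either system of Corollary 3.4. The probabilities $p_v=\lambda_v/\rho$ satisfy $np_v\ge1/\eta$. Choose integers $n_v\in\{\lfloor np_v\rfloor,\lceil np_v\rceil\}$ with sum $n$. Replace each vertex $v$ by a clique of $n_v$ clones, and join all clones of adjacent vertices. This gives a connected graph on $n$ vertices. Projecting clones to their original vertices does not change which sequences are ladders.

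Let $\tilde p$ give each clone of $v$ the probability $p_v/n_v\ge(1-\eta)/n$. We define the driving chain as follows. From a clone of the first vertex of a link $(a,b)$, it moves with probability $\eta$ to a uniform clone of $b$, and otherwise samples from $\tilde p$. From any other vertex it samples from $\tilde p$. All transition probabilities are at least $(1-\eta)^2/n\ge(1-\varepsilon)/n$. If there are no links, the droppings are independent.

Let $1\le\tau_0<\tau_1<\dots$ be the times of droppings at clones of the hub. Such a particle sits at the maximal height, at a vertex adjacent to all others. Later particles therefore pile up as on a flat configuration at that level. Hence the pairs
$$\big(\tau_i-\tau_{i-1},\ m_V(\tau_i)-m_V(\tau_{i-1})\big),\qquad i\ge1,$$
are i.i.d. and independent of the history up to $\tau_0$. Their law is that of $(P,H(0,\ell])$, where $P$ is the number of particles in a cycle of the system.

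Let $\bar\rho\in[\rho,2\rho]$ be the mean number of particles per unit time in the system. We have $1=\gamma\le\bar\rho\le n$. The particle count is a compound Poisson process with jumps $1$ and $2$, so optional stopping gives
$$\mathbb EP=\bar\rho/r,\qquad\mathbb E(P-\bar\rho\ell)^2\le2\bar\rho/r.$$
Consider the centred variable
$$\zeta=H(0,\ell]-P/\bar\rho=\xi-(P-\bar\rho\ell)/\bar\rho.$$
It satisfies $\|\zeta\|_2\ge(\sigma-\sqrt2)/\sqrt r$. For both systems $\sigma^2\ge2^{j-1}$, so $\sigma\ge48$ when $n$ is large. Then
$$\frac{\mathbb E\zeta^2}{\mathbb EP}\ge\frac{\sigma^2}{4\bar\rho}.$$

Let $I$ be the first index with $\tau_I\ge t$, and let $\zeta_i$ be the copy of $\zeta$ belonging to $(\tau_{i-1},\tau_i]$. One step changes $m_V(s)-s/\bar\rho$ by at most one, and $m_V(0)=0$. Thus
$$\Big|m_V(t)-\frac t{\bar\rho}-\sum_{i=1}^I\zeta_i\Big|\le\tau_0+(\tau_I-t).\tag{3.13}$$
Each term on the right is dominated by a geometric variable of mean $2n$, so the right side has $L^2$ norm at most $6n$. By Wald's identities the sum in (3.13) has mean zero and variance
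$$\mathbb EI\;\mathbb E\zeta^2=\frac{\mathbb E\zeta^2}{\mathbb EP}\,\mathbb E(\tau_I-\tau_0)\ge\frac{\sigma^2}{4\bar\rho}(t-2n).$$
For $t\ge n^3$ we have $t-2n\ge t/4$ and $n\le\sqrt{t/\bar\rho}$. For large $n$ it follows that
$$\operatorname{Var}m_V(t)\ge\Big(\frac\sigma4-6\Big)^2\frac t{\bar\rho}\ge\frac{\sigma^2t}{64\bar\rho},\qquad\mathbb Em_V(t)\le\frac{2t}{\bar\rho}.$$
The variance is thus at least $2^{j-7}t$ for the first system, and at least $2^{j-7}\,\mathbb Em_V(t)$ for the second. Put $\alpha=\log2/(4\log M)$. The choice of $j$ gives $2^{j+1}>(\eta n)^{2\alpha}$, so $2^{j-7}\ge n^\alpha$ for large $n$. $\square$

**Remark.** Dependence enters only through the links, which force the order $G_1,\dots,G_K$. Independent droppings are invariant under time reversal and cannot single out such an order. This is why the construction uses $\Gamma_0$ in that case and gives the weaker second statement.

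## 4 The hitting time bound - the proof

Write $f_k(h,v)=\mathbb E_{h,v}\,m_V(k)$, where $(h,v)$ is the initial state. Clearly $0\le f_{k+1}-f_k\le1$. Fix $t$ and consider the martingale
$$Z_s=\mathbb E[m_V(t)\mid\mathcal F_s]=f_{t-s}(h(s),v(s)),\qquad0\le s\le t.$$

**Lemma 4.1.** *For $0\le s<s'\le t$ we have*
$$Z_{s'}\ge Z_s-\theta-(s'-s),\qquad Z_{s+1}\le Z_s+\theta.$$

**Proof.** The maps $T_w$ preserve the coordinatewise order and satisfy $T_wh\ge h$. Let $h'\ge h$, start from $(h',v')$, and let $\tau$ be the hitting time of $v$. Then $h(\tau)\ge h$ and $m_V(k)\ge m_V(\tau+k)-\tau$. The strong Markov property gives
$$f_k(h',v')\ge f_k(h,v)-\theta.$$
Since $h(s')\ge h(s)$, the first inequality follows.

Next start from $(h,v)$, and let $\tau\ge1$ be the time of the first dropping at $w$. Then $\mathbb E(\tau-1)\le\theta$, $h(\tau)\ge T_wh$, and $m_V(k)\ge m_V(\tau+k-1)-(\tau-1)$. Hence $f_k(h,v)\ge f_{k-1}(T_wh,w)-\theta$, which is the second inequality. $\square$

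**Proof of Theorem 2.** Since $0\le m_V(t)-m_V(0)\le t$, only $y<t$ needs attention. If $t<\theta$, then $y^2/(\theta t)<1$, and (2.1) is trivial for $c=c_0/\theta$ with $c_0\le1$. Assume $t\ge\theta$, and note that $\theta\ge1$. Split the $t$ steps into at most $3t/\theta$ blocks of length at most $\lfloor\theta\rfloor$.

By Lemma 4.1, within a block $Z$ never falls more than $2\theta$ below an earlier value. By the maximal inequality for nonnegative martingales, from any stopping time in the block it rises by $2\theta$ before the block ends with conditional probability at most $1/2$. The overshoot is at most $\theta$. Iterating, the increment $\Xi$ of $Z$ over a block satisfies
$$\mathbb P(|\Xi|\ge3\theta i\mid\mathcal F)\le2^{-i},\qquad i=0,1,2,\dots,$$
where $\mathcal F$ is the history up to the start of the block. Since $\mathbb E[\Xi\mid\mathcal F]=0$, there is an absolute $C\ge2$ such that, for $|\lambda|\le1/(12\theta)$,
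$$\mathbb E[e^{\lambda\Xi}\mid\mathcal F]\le1+\tfrac12\lambda^2\,\mathbb E\big[\Xi^2e^{|\lambda\Xi|}\mid\mathcal F\big]\le e^{C\lambda^2\theta^2}.$$
Thus $\mathbb Ee^{\lambda(Z_t-Z_0)}\le e^{3C\lambda^2\theta t}$ in this range of $\lambda$. The values $\lambda=\pm y/(6C\theta t)$ lie in the range because $y<t$. The exponential Chebyshev inequality gives (2.1) with $c=1/(6C\theta)$, which proves the first part.

For the second part take a clique on $n-1$ vertices, and attach a further vertex $w$ to one of its vertices $v$. Start with height $n$ at $w$ and height zero elsewhere. Let $\tau$ be the time of the first dropping at $v$, and let $N_w$ be the number of droppings at $w$ up to time $n$.

Before time $\min(\tau,n+1)$ the maximal height grows only through droppings at $w$. At time $\tau$ the clique reaches a height above $n$, and every later dropping on the clique raises its top by one. Hence
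$$\big|m_V(n)-n-(n-\tau+1)_+\big|\le N_w,\qquad\mathbb EN_w=1.$$
The bounded variables $(m_V(n)-n)/n$ therefore converge in law to $(1-\chi)_+$, where $\chi$ is a standard exponential variable. So $\operatorname{Var}m_V(n)$ is at least a constant times $n^2$. On the other hand (2.1) gives $\operatorname{Var}m_V(n)\le4n/c$. This forces $c\le c_1/n$. $\square$
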